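# THE COST OF INVERTING QUANTILE TESTS UNDER LOCAL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence sequence for a quantile tests every candidate value at once. Without privacy this is free to first order as the error level $\alpha$ tends to zero: each false candidate can be eliminated as quickly as by a test designed for it alone. We show that under $\varepsilon$-local differential privacy it is never free. For distribution-free one-sided confidence sequences, the optimal inflation in the number of users, over all sequentially interactive mechanisms, exceeds one for every $\varepsilon$. It tends to $e$ as $\varepsilon\to0$ and to one as $\varepsilon\to\infty$. For randomized responses to threshold queries, the inflation at every $\varepsilon$ is exactly $e$ for one-sided and $2e$ for two-sided sequences. A one-bit stochastic approximation scheme attains these constants without estimating a density. The lower bound for general mechanisms follows from a sharp Hardy-type inequality for bounded functions.

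## 1 Introduction

Confidence sequences (CSs) are usually built by inverting tests: one runs a sequential test for each candidate value and reports the candidates that survive. With raw data, these tests share observations without interfering with one another. For quantiles, a mixture sign test can be run at every candidate on the same stream (Howard & Ramdas, 2022).

Under local differential privacy (LDP), the analyst must choose what to ask before each user randomizes an answer (Warner, 1965; Duchi et al., 2018). The best question for testing a candidate quantile $x$ is whether the observation lies below $x$. Different candidates therefore compete for the same users. Our question is: how much longer must a private CS take to eliminate a candidate than a private test devoted to that candidate?

Existing work does not address this comparison. Liu et al. (2023) give asymptotic confidence intervals for LDP quantiles, and Cai et al. (2025; 2026) give asymptotic CSs. The closest work is Anonymous (2027), which obtains distribution-free, nonasymptotic coverage by betting against candidates with ternary randomized responses. It proves an iterated-logarithm contraction rate, with an unspecified constant and no lower bound. Its queries span a fraction $\lambda=e^{-1/2}$ of the current interval. This value maximizes

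$$J(\lambda)=\lambda^2\log(1/\lambda),$$

a local criterion introduced there to balance evidence against contraction. Table 1 compares these results with ours.

Table 1: Quantile CSs and their cost relative to a single test.

| Work | Privacy | Coverage | One-sided cost as $\alpha\to0$ |
|---|---|---|---|
| Howard & Ramdas (2022) | None | Nonasymptotic | $1$ |
| Cai et al. (2025; 2026) | LDP | Asymptotic | Not applicable |
| Anonymous (2027) | LDP | Nonasymptotic | Not determined |
| This work | LDP | Nonasymptotic | **$e$, optimal as $\varepsilon\to0$** |

We show that $J$ limits every protocol. A threshold close to the quantile gives weak evidence against many candidates. A distant threshold gives strong evidence, but none against the candidates between it and the quantile. The main difficulty is that a general mechanism can probe many distances with one report, and for large $\varepsilon$ this does beat thresholds. We control such mechanisms by proving that every measurable $\phi:[0,1]\to[0,1]$ satisfies

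$$\int_0^1 r\Big(\phi(r)-\frac1r\int_0^r\phi\Big)^2dr\le\max_\lambda J(\lambda)=\frac1{2e}.$$

Equality holds for the indicator of $[0,e^{-1/2}]$.

We make three contributions. *(i) A lower bound for all mechanisms.* We bound the cost of inversion explicitly at every privacy level and determine both of its limits. *(ii) A matching construction.* One protocol has cost $e$ for all continuous distributions and all candidates above the quantile. *(iii) An exact solution for threshold queries.* The costs are $e$ and $2e$, the query fraction $e^{-1/2}$ is necessary, and no finite cost is possible if the queries ignore $\alpha$. Appendix A discusses further related work.

## 2 Preliminaries

Let $X_1,X_2,\ldots$ be i.i.d. with distribution function $F$. Fix $\tau\in(0,1)$ and let $q=\inf\{x:F(x)\ge\tau\}$. Writing $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence, set

$$A=\log\frac1\alpha,\qquad \rho=\frac{e^\varepsilon-1}{e^\varepsilon+1},\qquad c=\frac{1-\rho}2+\rho\tau,\qquad \sigma^2=\frac{c(1-c)}{\rho^2},$$

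$$d(w)=\mathrm{kl}(c+\rho w,c),\qquad D(x)=d(F(x)-\tau).$$

Then $d(w)\sim w^2/(2\sigma^2)$ as $w\to0$.

**Definition 1 (LDP protocol).** User $t$ releases one report $Z_t\sim K_t(\cdot\mid X_t)$ in a standard Borel space. The channel $K_t$ is determined by $\mathcal F_{t-1}$, which contains the earlier reports and the analyst's randomness. It satisfies $K_t(S\mid x)\le e^\varepsilon K_t(S\mid x')$ for all $S,x,x'$. In a *threshold protocol*, $Z_t$ is Bernoulli with mean $(1-\rho)/2+\rho I(X_t\le\theta_t)$ for a predictable threshold $\theta_t$.

**Definition 2 (CS and elimination time).** An adapted sequence $(U_t)$ is an upper CS if $\Pr_F(q\le U_t\text{ for all }t)\ge1-\alpha$ for every $F$. A two-sided CS $[L_t,U_t]$ is defined likewise. The elimination time of $x$ is $T(x)=\inf\{t:U_t<x\}$ when $F(x)>\tau$, and $T(x)=\inf\{t:L_t>x\}$ when $F(x)<\tau$.

Our benchmark is a test of the single hypothesis $q\ge x$. Such a test is a protocol with a stopping time $T$ satisfying $\Pr(T<\infty)\le\alpha$ whenever $q\ge x$. The following is a standard consequence of the optimality of randomized response for binary inputs (Kairouz et al., 2016).

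**Proposition 1 (A single candidate).** *Let $F$ be continuous with $F(x)>\tau$. There are $\varepsilon$-LDP tests with $\Pr_F(T\le uA)\to1$ as $\alpha\to0$ if $u>1/D(x)$, and there are none if $u<1/D(x)$.*

**Definition 3 (Inversion ratio).** A family of upper CSs indexed by $\alpha$ has *ratio* $\kappa$ at a continuous $F$ if

$$\lim_{\alpha\to0}\Pr_F\{T(x)\le\kappa'A/D(x)\}=1\tag{1}$$

for every $\kappa'>\kappa$ and every $x$ with $F(x)>\tau$. For two-sided CSs we require (1) whenever $F(x)\ne\tau$. Let $\kappa^*(\varepsilon,\tau)$ be the infimum of those $\kappa$ for which one $\varepsilon$-LDP family of upper CSs has ratio $\kappa$ at every continuous $F$.

The benchmark is itself private, so the ratio measures only the cost of treating all candidates together.

## 3 Methodology

### 3.1 Query schedule

The following calculation motivates the design. Suppose the threshold for user $t$ yields expected log evidence $aA/t$. A candidate with benchmark $N=A/D(x)$ lies above the threshold from time $aN$ onward. By time $t$ it has received evidence $aA\log\{t/(aN)\}$, which reaches $A$ at $t=ae^{1/a}N$. The best choice is $a=1$, giving $t=eN$.

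Accordingly, define

$$B_t=A+\log\log(t+16),\qquad \delta_t=\max\{\delta\in[0,1-\tau]:d(\delta)\le B_t/t\},\qquad v_t=c+\rho\delta_t.$$

The sequence $\delta_t$ is nonincreasing. From any fixed $\theta_1$, we follow the moving $(\tau+\delta_t)$-quantile with a Robbins–Monro recursion:

$$\theta_{t+1}=\theta_t-\gamma_t(Z_t-v_t),\qquad \gamma_t=\frac{B_t^{1/4}}{t+A}.\tag{2}$$

### 3.2 CS construction

The betting factor at round $t$ is

$$\Lambda_t=\Big(\frac{v_t}{c}\Big)^{Z_t}\Big(\frac{1-v_t}{1-c}\Big)^{1-Z_t}.$$

We borrow the prepaid reserve of Anonymous (2027), but release it at sparse times. For $j\ge1$, let

$$m_j=\big\lceil e^{j/\log(j+2)}\big\rceil,\qquad \beta_j=\frac1{1+\log j}-\frac1{1+\log(j+1)}.$$

Then $\sum_j\beta_j=1$, $m_{j+1}/m_j\to1$, and $\log(1/\beta_j)\sim\log\log m_j$.

Account $j$ opens at time $m_j$ with capital $\beta_j$. When its capital reaches $1/\alpha$, it declares that $q$ is at most the largest threshold it has used. Thus

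$$U_n=\min\Big\{\max_{m_j\le s\le t}\theta_s\ :\ m_j\le t\le n,\ \ \beta_j\prod_{s=m_j}^t\Lambda_s\ge\frac1\alpha\Big\},\tag{3}$$

with $\min\varnothing=\infty$. Closing account $j$ at time $3m_j$ preserves the guarantees for (3) and leaves $\mathcal O(\log\log t)$ stored numbers.

A lower CS is the mirror image, with $\delta_t\in[-\tau,0]$ and minima and maxima exchanged. The two-sided version runs the two procedures on alternate users, each at level $\alpha/2$.

## 4 Theoretical Guarantees

All proofs are in Appendix B.

**Theorem 1 (Coverage and ratio).** *For every $\varepsilon>0$, (2)–(3) is an $\varepsilon$-LDP upper CS with ratio $e$ at every continuous $F$. The two-sided version has ratio $2e$.*

Our main result shows that under strong privacy no mechanism does appreciably better.

**Theorem 2 (All mechanisms).** *Let $b=e^\varepsilon-1$ and $G=(1+b\tau)\{1+b(1-\tau)\}$. If an $\varepsilon$-LDP family of upper CSs has ratio $\kappa$ at even one continuous $F$, then*

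$$\kappa\ \ge\ \underline\kappa:=\frac{\big(\sqrt e+\sqrt{e+4G-4}\,\big)^2}{4G}\ >\ 1.$$

*Hence $\underline\kappa\le\kappa^*(\varepsilon,\tau)\le e$. Moreover,*

$$\lim_{\varepsilon\to0}\kappa^*(\varepsilon,\tau)=e,\qquad \lim_{\varepsilon\to\infty}\kappa^*(\varepsilon,\tau)=1.$$

Table 2: The lower bound for the median, rounded down.

| $\varepsilon$ | 0.1 | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|---|
| $\underline\kappa$ | 2.64 | 2.33 | 1.94 | 1.40 | 1.15 |

**Remark 1.** The bound allows the protocol to be tailored to $F$, so the loss is not a cost of locating the quantile. It also applies to the upper endpoint of any two-sided CS, including those based on ternary responses. The proof gives two extensions. First, (1) may be replaced by $\limsup_{\alpha\to0}\mathbb E_FT(x)D(x)/A\le\kappa$. Second, if $F$ has a density, the bound persists when coverage is required only for smooth positive densities.

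**Theorem 3 (Threshold protocols).** *Fix any $\varepsilon>0$ and any continuous $F$.*

*(i) The smallest ratio at $F$ among threshold protocols is $e$ for upper CSs and $2e$ for two-sided CSs.*

*(ii) Let $\omega_t=\sigma\sqrt{2eA/t}$. If a family of threshold upper CSs has ratio $e$ at $F$, then for every $\zeta>0$,*

$$\lim_{u\to\infty}\limsup_{\alpha\to0}\frac1{\log u}\sum_{uA\le t\le u^2A}\frac1t\Pr_F\Big\{\Big|\frac{F(\theta_t)-\tau}{\omega_t}-e^{-1/2}\Big|>\zeta\Big\}=0.$$

*(iii) If the rule for choosing thresholds does not depend on $\alpha$, no finite ratio is attainable.*

**Remark 2.** A CS with ratio $e$ eliminates by time $t$ the candidates whose rank exceeds $\tau$ by about $\omega_t$. Part (ii) says that it must place almost all queries, on a logarithmic time scale, at the fraction $e^{-1/2}$ of that distance. The fraction selected locally by Anonymous (2027) is therefore forced in this class. Part (iii) says that efficient threshold queries must be planned for the confidence level, whereas raw data serve all levels at once.

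We next express the guarantee as a distance, in a form that also covers fixed $\alpha$.

**Theorem 4 (Contraction).** *Suppose $F$ has derivative $f>0$ at $q$. Along any sequence of pairs $(\alpha,n)$ with $n/B_n\to\infty$, the CS (3) satisfies*

$$U_n\le q+\{1+o_p(1)\}\,\frac\sigma f\sqrt{\frac{2e\{\log(1/\alpha)+\log\log n\}}n}.$$

**Remark 3.** A single test with $n$ users resolves a distance of about $(\sigma/f)\sqrt{2A/n}$, so the factor $e$ in users is a factor $\sqrt e$ in distance. Theorem 4 has an explicit constant and needs neither the acquisition condition nor the slope lower bound of Anonymous (2027). It holds in probability, while their rate holds almost surely on the event that $q$ survives. We do not claim that the coefficient of $\log\log n$ is optimal.

## 5 Conclusions and Discussions

Local privacy makes it more expensive to test all candidate quantiles together than to test any one of them. For one-sided inference under strong privacy, the factor is $e$, and one moving threshold attains it.

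Two constants remain open. At fixed $\varepsilon$, we locate $\kappa^*$ only within $[\underline\kappa,e]$. For two-sided CSs with arbitrary mechanisms, we locate the optimal ratio only within $[\underline\kappa,2e]$. Our optimality statements concern $\alpha\to0$, and we have not assessed numerical performance at conventional error levels.

## References

A. Aamand, F. Boninsegna, A. Gentle, J. Imola, and R. Pagh. Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990, 2025.

Anonymous. Nonasymptotic anytime-valid inference for quantiles under local differential privacy. Under review at ICLR, 2027.

A. Brown, P. R. Halmos, and A. L. Shields. Cesàro operators. *Acta Scientiarum Mathematicarum*, 26, 1965.

L. Cai, Q. Hu, J. Sun, and S. Wu. Time-uniform and asymptotic confidence sequence of quantile under local differential privacy. *NeurIPS*, 2025.

L. Cai, Q. Hu, and S. Wu. Asymptotic anytime-valid quantile inference under local differential privacy. arXiv:2609.21338, 2026.

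H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30, 1959.

M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50, 2008.

J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 113, 2018.

L. Gretta and E. Price. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840, 2023.

S. R. Howard and A. Ramdas. Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli*, 28, 2022.

P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *JMLR*, 17, 2016.

N. W. Koning and S. van Meer. Anytime validity is free: Inducing sequential tests. arXiv:2501.03982, 2025.

Y. Liu, Q. Hu, L. Ding, and L. Kong. Online local differential private quantile inference via self-normalization. *ICML*, 2023.

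A. Saha and A. Ramdas. Optimal e-variables under constraints. arXiv:2604.21680, 2026.

L. Steinberger. Efficiency in local differential privacy. arXiv:2301.10600, 2023.

S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 60, 1965.

Y. Yu, M. Banerjee, and Y. Ritov. The root finding problem revisited: Beyond the Robbins–Monro procedure. arXiv:2508.17591, 2025.

## A Related work on sequential design and online bidding

**Online bidding.** A bidder pays for successive bids until one reaches an unknown target. The optimal competitive ratios are $4$ for deterministic strategies and $e$ in expectation for randomized ones (Chrobak et al., 2008). Our logarithmic averaging over candidates follows the dual weights in their lower bound. For thresholds, our problem resembles a fractional version of theirs. General private channels have no counterpart in bidding, and Lemmas B.2–B.3 handle them.

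**Efficient tests and estimators.** The regime $\alpha\to0$ and its change-of-measure bounds go back to Chernoff (1959). Saha & Ramdas (2026) optimize private e-variables for a single testing problem, and Steinberger (2023) develops efficiency theory for private point estimation. Koning & van Meer (2025) show that a test can be made anytime-valid without loss at one planned horizon. The loss studied here comes from requiring efficiency for many candidates, and hence at many horizons.

**Noisy search.** Gretta & Price (2023) and Aamand et al. (2025) study the cost of finding an approximate quantile in a finite domain at a prescribed accuracy. Yu et al. (2025) obtain CSs for a root by sequential-test bisection, with rates optimal up to logarithmic factors.

## B Proofs of the theoretical results

Constants may depend on $\varepsilon$ and $\tau$, and in the upper bounds on $F$ and $\theta_1$. They never depend on $\alpha$ or on the channel. We write $KF$ for the report law when the input has law $F$.

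### B.1 Proof of Proposition 1

Suppose $\Pr_Q(T\le n)\le\alpha$. The chain rule, data processing, and $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$ give

$$\sum_{t\le n}\mathbb E_F\,\mathrm{KL}(K_tF\,\|\,K_tQ)\ge A\Pr_F(T\le n)-\log2.\tag{B1}$$

Write $F=pF_-+(1-p)F_+$, where $p=F(x)$ and $F_-,F_+$ are laws on $(-\infty,x]$ and $(x,\infty)$. For $\tau'<\tau$, the law $Q=\tau'F_-+(1-\tau')F_+$ is a null. Privacy implies that

$$M_1=\frac{e^\varepsilon KF_--KF_+}{e^\varepsilon-1},\qquad M_0=\frac{e^\varepsilon KF_+-KF_-}{e^\varepsilon-1}$$

are probability measures. Both $KF$ and $KQ$ are obtained by drawing a randomized response $Z$ to $I(X\le x)$ and then sampling from $M_Z$. Therefore

$$\mathrm{KL}(KF\|KQ)\le\mathrm{kl}\{c+\rho(p-\tau),\,c+\rho(\tau'-\tau)\}.$$

Applying (B1) and letting $\tau'\uparrow\tau$ proves the lower bound.

For the upper bound, apply randomized response to $I(X_t<x)$. Stop when the likelihood ratio of mean $c+\rho(p-\tau)$ against mean $c$ reaches $1/\alpha$. Ville's inequality gives the level, and the law of large numbers gives the stopping time. □

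### B.2 Proof of Theorem 1

Write $\Gamma_{m,n}=\sum_{s=m}^{n-1}\gamma_s$.

**Lemma B.1 (Pathwise bounds).** *There are variables $\Xi_m\ge0$ with $\mathbb E\Xi_m\le CB_m^{1/4}(m+A)^{-1/2}$ such that the following hold for all $n\ge m$ and $y\in\mathbb R$.*

*(a) With $\Delta=F(y)-\tau-\delta_m$,*

$$\theta_n\le\max\{y+\rho\max(-\Delta,0)\Gamma_{m,n},\ \ \theta_m-\rho\Delta\Gamma_{m,n}\}+\Xi_m.$$

*(b) If $F(y)\le\tau$, then*

$$\theta_n\ge\min\{y,\ \ \theta_m+\rho(\tau-F(y))\Gamma_{m,n}\}-\Xi_m.$$

*(c) If $\delta_m<1-\tau$, then*

$$\sum_{t=m}^n\log\Lambda_t\ge B_m\log\frac nm-C\delta_m(n+A)B_m^{-1/4}\max_{m\le t\le n+1}|\theta_t-q|.$$

*Proof.* Let $\xi_t=Z_t-\mathbb E(Z_t\mid\mathcal F_{t-1})$, so that

$$\theta_{t+1}=\theta_t-\rho\gamma_t\{F(\theta_t)-\tau-\delta_t\}-\gamma_t\xi_t.$$

Define

$$\Xi_m=\sup_{s\ge m}\gamma_s+\sup_{m\le i\le k}\Big|\sum_{s=i}^k\gamma_s\xi_s\Big|.$$

For $s\ge m$ we have $B_s\le2B_m+\log\{(s+A)/(m+A)\}$. Hence $\sum_{s\ge m}\gamma_s^2\le CB_m^{1/2}/(m+A)$, and Doob's $L^2$ inequality bounds $\mathbb E\Xi_m$.

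Whenever $s\ge m$ and $\theta_s>y$, the drift is at most $-\rho\gamma_s\Delta$. If $\theta_s>y$ throughout $[m,n)$, summing gives the second term in (a). Otherwise, let $i$ be the last index in $[m,n)$ with $\theta_i\le y$. Then $\theta_{i+1}\le y+\gamma_i$, and summing from $i+1$ gives the first term. Part (b) follows in the same way, since the drift is at least $\rho\gamma_s\{\tau-F(y)\}$ when $\theta_s<y$.

For (c), put $\ell_t=\operatorname{logit}v_t-\operatorname{logit}c$, so that $0\le\ell_t\le C\delta_t$. Then

$$\log\Lambda_t=d(\delta_t)+\ell_t(Z_t-v_t)=\frac{B_t}t+\frac{\ell_t}{\gamma_t}(\theta_t-\theta_{t+1}).$$

The coefficient $\ell_t/\gamma_t=\ell_t(t+A)B_t^{-1/4}$ is a product of three monotone nonnegative sequences. Its maximum and total variation on $[m,n]$ are thus at most $C\delta_m(n+A)B_m^{-1/4}$. Summation by parts proves (c). □

*Proof of Theorem 1. (i) Privacy and coverage.* Each user sends one randomized response, whose likelihood ratio is at most $(1+\rho)/(1-\rho)=e^\varepsilon$. If $\theta_t<q$, then $F(\theta_t)<\tau$, and

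$$\mathbb E(\Lambda_t\mid\mathcal F_{t-1})=1+\frac{\rho\{F(\theta_t)-\tau\}(v_t-c)}{c(1-c)}\le1.$$

Thus $\beta_j\prod_{s=m_j}^t\Lambda_s^{I(\theta_s<q)}$ is a nonnegative supermartingale for each $j$. If $U_n<q$ for some $n$, one of these processes reaches $1/\alpha$. By Ville's inequality, this has probability at most $\sum_j\alpha\beta_j=\alpha$.

*(ii) Ratio.* Let $\alpha\to0$. For any fixed $u$, we have $\Gamma_{1,\lceil uA\rceil}=\mathcal O(A^{1/4})$ and $\Xi_1=o_p(1)$. Apply (a) with $m=1$, noting that $\Delta\ge F(y)-1$ and that $y$ can be arbitrarily large. Apply (b) with any $y<q$. Together these give

$$\max_{t\le uA}|\theta_t|=o_p(A^{1/4}).\tag{B2}$$

Fix $x$ with $F(x)>\tau$, and numbers $1/D(x)<u_1<u_2<u_3$. At $m=\lceil u_1A\rceil$, the offset $\delta_m$ converges to a limit smaller than $F(x)-\tau$. By continuity, some fixed $y<x$ has $\Delta$ bounded below by a positive constant. For $t\ge u_2A$, the sum $\Gamma_{m,t}$ is at least a positive multiple of $A^{1/4}$. Hence (a) and (B2) give

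$$\Pr\Big(\sup_{t\ge u_2A}\theta_t<x\Big)\to1.$$

Let $m_j$ be the first opening time after $u_2A$, and let $n=\lfloor eu_3A\rfloor$. By (c) and (B2),

$$\sum_{t=m_j}^n\log\Lambda_t\ge A\{1+\log(u_3/u_2)\}-o_p(A).$$

Since $\log(1/\beta_j)=o(A)$, account $j$ gives $U_n<x$ with probability tending to one. As $u_3$ can be arbitrarily close to $1/D(x)$, the ratio is $e$.

The lower CS is treated symmetrically, using $F(\theta_t)\ge\tau$ for $\theta_t\ge q$. Alternating users doubles the time, and $\log(2/\alpha)\sim A$. □

### B.3 Proof of Theorem 2

Write $\bar\phi(r)=r^{-1}\int_0^r\phi$. The derivative computation below is related to the classical fact that $\phi\mapsto\phi-\bar\phi$ is an isometry of $L^2(0,\infty)$ (Brown et al., 1965).

**Lemma B.2 (A Hardy-type inequality).** *If a measurable $\phi$ on $[0,1]$ takes values almost everywhere in an interval of length $R$, then*

$$\int_0^12r(\phi-\bar\phi)^2\,dr\le\frac{R^2}e,\qquad \Big|\int_0^12r(\phi-\bar\phi)\,dr\Big|\le\frac R2.$$

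*Proof.* By shifting and scaling, assume $0\le\phi\le1$. Put $\Phi(r)=\int_0^r\phi$ and $V(r)=\Phi(r)\{r-\Phi(r)\}/r$. The function $V$ is Lipschitz with $V(0+)=0$, and almost everywhere

$$V'=\phi-2\phi\bar\phi+\bar\phi^2\ge(\phi-\bar\phi)^2.$$

Let $h=\max\{\Phi(1),1-\Phi(1)\}$. Both $\Phi(r)$ and $r-\Phi(r)$ are at most $h$. Expanding $\{h-\Phi(r)\}\{h-r+\Phi(r)\}\ge0$ gives $V(r)\ge h(r-h)/r$. Also $V\ge0$ and $V(1)=h(1-h)$. Integrating by parts,

$$\int_0^12rV'\,dr=2V(1)-2\int_0^1V\le2h(1-h)-2\int_h^1\frac{h(r-h)}r\,dr=2J(h)\le\frac1e.$$

By Fubini's theorem, the second integral in the lemma equals $\int_0^1(4r-2)\phi(r)\,dr$, which lies in $[-1/2,1/2]$. □

**The null distributions.** Fix a continuous $F$ and $\eta\in(0,1)$. Let $\mathsf U(I)$ be the uniform law on $I$. For $0<w<\min(\tau,1-\tau)$, define the signed measure

$$\nu_w=\eta\{\mathrm{Dirac}_{\tau+w}-\mathsf U(\tau,\tau+w)\}+(1-\eta)\{\mathsf U(\tau,1)-\mathsf U(0,\tau)\}.$$

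Then $\mathsf U(0,1)+w\nu_w$ is a probability measure. Let $Q_w$ be its image under the quantile function $F^{-1}$.

If $F(x)=\tau+y$ with $0\le y<w$, then

$$Q_w(-\infty,x]=\tau+(1-\eta)\Big(y-w+\frac{wy}{1-\tau}\Big).$$

This is less than $\tau$ exactly when $y<\tilde w:=w(1-\tau)/(1-\tau+w)$. Hence the $\tau$-quantile of $Q_w$ is at least $x_w:=F^{-1}(\tau+\tilde w)$. Consequently,

$$\Pr_{Q_w}(U_t<x_w\text{ for some }t)\le\alpha,\qquad D(x_w)\sim\frac{w^2}{2\sigma^2}\quad(w\to0).\tag{B3}$$

We measure how much one report says against all these nulls up to distance $W$ by

$$\mathcal I(K,W)=\frac{4\sigma^2}{W^2}\int_0^W\mathrm{KL}(KF\,\|\,KQ_w)\,\frac{dw}w.$$

**Lemma B.3 (Information in one report).** *For every $\varepsilon$-LDP channel $K$, as $W\to0$,*

$$\mathcal I(K,W)\le\max\{\eta^2G/e,\ \ 1-\eta+\eta^2/e\}+\mathcal O(W).$$

*Proof.* Let $\mu=KF$, and let $k(z,v)$ be a jointly measurable density of $K(\cdot\mid F^{-1}(v))$ with respect to $\mu$. For $\mu$-almost every $z$,

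$$\int_0^1k(z,v)\,dv=1,\qquad \operatorname*{ess\,sup}_vk(z,v)\le e^\varepsilon\operatorname*{ess\,inf}_vk(z,v).$$

The density of $KQ_w$ is $1+ws_w$, where $s_w(z)=\int k(z,v)\,\nu_w(dv)$. We have $\mathbb E_\mu s_w=0$ and $|s_w|\le e^\varepsilon$. Expanding $-\log(1+ws_w)$ gives

$$\mathcal I(K,W)=\sigma^2\,\mathbb E_\mu\int_0^12r\,s_{rW}^2\,dr+\mathcal O(W).\tag{B4}$$

Fix $z$. Let $k_-$ and $k_+$ be the averages of $k(z,\cdot)$ over $(0,\tau)$ and $(\tau,1)$, and put $g=k_+-k_-$. Then $k_-=1-(1-\tau)g$ and $k_+=1+\tau g$. By privacy, the essential range of $k(z,\cdot)$ lies in an interval of length

$$R(g)=b\min\{1-(1-\tau)g,\ 1+\tau g\}.$$

In particular $|g|\le R(g)$, so $g\in[-g_-,g_+]$, where

$$g_-=\frac b{1+b\tau},\qquad g_+=\frac b{1+b(1-\tau)},\qquad g_-g_+=\frac{b^2}G=\frac1{\sigma^2}.$$

At both endpoints $R(g)=|g|$, while $R(0)=b$.

With $\phi(r)=k(z,\tau+rW)$, we have $s_{rW}=\eta\{\phi(r)-\bar\phi(r)\}+(1-\eta)g$. Lemma B.2 yields

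$$\int_0^12r\,s_{rW}^2\,dr\le\Psi(g):=\frac{\eta^2}eR(g)^2+\eta(1-\eta)R(g)|g|+(1-\eta)^2g^2.$$

This quadratic form in $(R(g),|g|)$ is positive semidefinite because $e\le4$. Both arguments are affine on each side of zero, so $\Psi$ is convex on $[-g_-,0]$ and on $[0,g_+]$.

Under $\mu$, the variable $g$ has mean zero. Splitting each of its values between the endpoints of its side, with the mean preserved, cannot decrease $\mathbb E\Psi(g)$. The resulting law is a mixture of the point mass at zero and the centered law on $\{-g_-,g_+\}$. The latter has second moment $g_-g_+$. Therefore

$$\mathbb E_\mu\Psi(g)\le\max\Big\{\frac{\eta^2b^2}e,\ \Big(1-\eta+\frac{\eta^2}e\Big)g_-g_+\Big\}.$$

Substituting into (B4) proves the lemma. □

*Proof of Theorem 2. Step 1: averaging over candidates.* Suppose the ratio at $F$ is $\kappa$. Fix $\kappa'>\kappa$, and set $w(u)=\sqrt{2\sigma^2\kappa'/u}$. For every sufficiently large $u$, (1) and (B3) imply $\Pr_F\{T(x_{w(u)})\le uA\}\to1$. By (B1),

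$$\liminf_{\alpha\to0}\frac1A\sum_{t\le uA}\mathbb E_F\,\mathrm{KL}(K_tF\,\|\,K_tQ_{w(u)})\ge1.\tag{B5}$$

Integrate over $[u_0,u_1]$ against $du/u=2|dw|/w$, and write $H=\log(u_1/u_0)$. User $t$ contributes only when $w\le W_t:=w(\max\{u_0,t/A\})$. Fatou's lemma gives

$$H\le\kappa'\liminf_{\alpha\to0}\sum_{t\le u_1A}\frac{\mathbb E_F\,\mathcal I(K_t,W_t)}{\max(t,u_0A)}.\tag{B6}$$

The weights $1/\max(t,u_0A)$ in this sum total at most $1+H$.

*Step 2: the constant.* Choose

$$\eta=\frac2{1+\sqrt{1+4(G-1)/e}}\in(0,1).$$

The two terms in Lemma B.3 then both equal $1/\underline\kappa$. In particular, $1/\underline\kappa=1-\eta+\eta^2/e<1$. By (B6),

$$H\le\kappa'(1+H)\{1/\underline\kappa+\mathcal O(w(u_0))\}.$$

Let $u_1\to\infty$, then $u_0\to\infty$, and finally $\kappa'\downarrow\kappa$. This gives $\kappa\ge\underline\kappa$. As $\varepsilon\to0$, we have $G\to1$ and $\underline\kappa\to e$. Theorem 1 then yields $\kappa^*\to e$.

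*Step 3: weak privacy.* Fix an integer $k$ and a number $a>1/\sum_{i=1}^ki\log(1+1/i)$. Each user answers $k$ threshold queries by independent randomized responses with budget $\varepsilon/k$. The joint report is $\varepsilon$-LDP. Let $\hat d$ and $\hat D$ denote $d$ and $D$ at budget $\varepsilon/k$.

Run $k$ copies of (2) at this budget, defining the offset in copy $i$ by $\hat d(\delta)\le iaB_t/t$. Account $j$ uses the factors and thresholds of copy $i$ during $[im_j,(i+1)m_j)$, for $i=1,\ldots,k$. The coverage proof is unchanged.

Fix $u>1/\hat D(x)$ and take $m_j\sim auA$. Apply the proof of Theorem 1 to copy $i$, with $iaB_t/t$ in place of $B_t/t$. With probability tending to one, that copy stays below $x$ from time $im_j$ onward. It contributes log evidence at least $iaA\log(1+1/i)-o_p(A)$. By the choice of $a$, the account eliminates $x$ by time $(k+1)m_j$ with probability tending to one. Thus

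$$\kappa^*\le\frac{k+1}{\sum_{i=1}^ki\log(1+1/i)}\ \sup_{0<w\le1-\tau}\frac{d(w)}{\hat d(w)}.$$

Taylor's formula gives

$$\frac{d(w)}{w^2}=\int_0^1\frac{(1-r)\,dr}{(\tau+rw)(1-\tau-rw)+(1-\rho^2)/(4\rho^2)}.$$

As $\varepsilon\to\infty$, this increases to $\mathrm{kl}(\tau+w,\tau)/w^2$, which extends to a positive continuous function on $[0,1-\tau]$. The convergence is uniform by Dini's theorem, and the same holds for $\hat d$. The supremum therefore tends to one for fixed $k$. Letting $k\to\infty$ proves $\kappa^*\to1$. □

**Proof of the extensions in Remark 1.** For expected times, put $S_u=T(x_{w(u)})$. These stopping times are nondecreasing in $u$, and $\limsup_{\alpha\to0}\mathbb E_FS_u/A\le u$ for large $u$. Log-likelihood increments are bounded by $\varepsilon$, so optional stopping gives (B5) with the sum over $t\le S_u$ inside the expectation.

In (B6), user $t\le S_{u_1}$ now has weight $1/(A\inf\{u\ge u_0:S_u\ge t\})$. The weights total

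$$\frac1A\Big(\frac{S_{u_1}}{u_1}+\int_{u_0}^{u_1}\frac{S_u}{u^2}\,du\Big).$$

By the reverse Fatou lemma, the expectation of this total is at most $1+H+o(1)$. Step 2 applies as before.

For smooth nulls, replace $Q_w$ by $\bar Q_w=\zeta^{-1}\int_1^{1+\zeta}Q_{sw}\,ds$. If $F$ has a density, so does $\bar Q_w$, and $\bar Q_w(-\infty,x_w]<\tau$. It is a total-variation limit of smooth positive densities satisfying the same strict inequality. The error bound in (B3) passes to this limit at every finite horizon. By convexity of KL, the bound of Lemma B.3 grows by at most a factor $(1+\zeta)^2$. Let $\zeta\to0$. □

### B.4 Proof of Theorem 3

Extend $J$ by zero outside $(0,1)$. Let $K$ query a threshold $\theta$, and put $y=F(\theta)-\tau$. The report has mean $c+\rho y$ under $F$. Under $Q_w$, this mean decreases by

$$\rho\eta y\,I(0<y<w)+\mathcal O\{(1-\eta)w\}.$$

Both means lie in $[(1-\rho)/2,(1+\rho)/2]$. Hence, uniformly in $\theta$,

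$$\mathrm{KL}(KF\|KQ_w)\le\frac{y^2}{2\sigma^2}I(0<y<w)+\mathcal O\{w^2(w+1-\eta)\}.\tag{B7}$$

Integration gives

$$\mathcal I(K,W)\le2J(y/W)+\mathcal O(W+1-\eta).\tag{B8}$$

*(i)* Insert (B8) into (B6) and use $2J\le1/e$. Taking the limits of Step 2 and then $\eta\uparrow1$ gives $\kappa\ge e$.

For a two-sided CS, also use the reflected perturbation

$$\eta\{\mathrm{Dirac}_{\tau-w}-\mathsf U(\tau-w,\tau)\}+(1-\eta)\{\mathsf U(0,\tau)-\mathsf U(\tau,1)\}.$$

The corresponding null has quantile at most $F^{-1}\{\tau-w\tau/(\tau+w)\}$. It yields a second copy of (B6), for which (B8) holds with $J(-y/W)$. At most one of $J(y/W)$ and $J(-y/W)$ is nonzero. Adding the two copies gives

$$2H\le\kappa'(1+H)\{1/e+\mathcal O(w(u_0)+1-\eta)\},$$

and hence $\kappa\ge2e$. Theorem 1 attains both bounds.

*(ii)* Take $u_0=u$ and $u_1=u^2$ in (B6). For $t\ge uA$, we have $W_t=\sqrt{\kappa'/e}\,\omega_t$. The function $J$ is continuous and has the unique maximizer $e^{-1/2}$. So there is $c_\zeta>0$ such that, for all $\kappa'$ close enough to $e$, the event in (ii) forces

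$$2J\{(F(\theta_t)-\tau)/W_t\}\le1/e-c_\zeta.$$

Let $\pi$ be the upper limit, as $u\to\infty$, of the expression in (ii). Then (B6) and (B8) give

$$1\le\kappa'\{1/e-c_\zeta\pi+\mathcal O(1-\eta)\}.$$

Letting $\kappa'\downarrow e$ and $\eta\uparrow1$ shows that $\pi=0$.

*(iii)* Suppose the ratio $\kappa$ is finite. Since the channels do not depend on $\alpha$, we may use (B5) with $A=n/u$ for each $u$ on the same reports. This gives

$$\liminf_{n\to\infty}\frac1n\sum_{t\le n}\mathbb E_F\,\mathrm{KL}(K_tF\|K_tQ_{w(u)})\ge\frac1u.$$

Integrate against $du$ over $[u_0,u_1]$. The first term of (B7) vanishes for $u\ge2\sigma^2\kappa'/y^2$, so its integral is at most $\kappa'$. Therefore

$$H\le\kappa'\{1+H\,\mathcal O(w(u_0)+1-\eta)\}.$$

For large $u_0$ and $\eta$ near one, this fails as $H\to\infty$. □

### B.5 Proof of Theorem 4

Write $r_t=\sqrt{B_t/t}$. Then $\delta_t\le Cr_t$ and $\mathbb E\Xi_t\le CB_t^{-1/4}r_t$. Also $\delta_t\sim\sqrt2\,\sigma r_t$ as $r_t\to0$. Choose $h>0$ such that $|F(q+z)-\tau|\ge f|z|/2$ for $|z|\le h$.

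*Step 1: localization, uniformly in $\alpha$.* Fix $p>0$ and let $m=\lceil u_0(1+A)\rceil$. For a sufficiently large $u_0$, independent of $\alpha$, we have $\delta_m\le fh/8$, and the event $\Omega=\{\Xi_m\le h/2\}$ has probability at least $1-p$. Deterministically,

$$|\theta_m-q|\le|\theta_1-q|+\Gamma_{1,m}\le C(u_0)B_m^{1/4},\qquad \Gamma_{m,t}\ge B_m^{1/4}\log\frac{t+A}{m+A}.$$

Apply Lemma B.1(a) and (b) with $y=q\pm h/2$. There is a $u_1>u_0$, independent of $\alpha$, such that on $\Omega$ we have $|\theta_t-q|\le h$ for all $t\ge t_0:=\lceil u_1(1+A)\rceil$.

*Step 2: the tracking rate.* Put $t_k=2^kt_0$ and $z_k=|\theta_{t_k}-q|$. Since $B_{t_0}\ge\log\log u_1$, we can enlarge $u_1$ so that $\rho f\,\Gamma_{t_k,t_{k+1}}\ge8$ for all $k$. Apply (a) and (b) with $y=q\pm(z_k/4+4\delta_{t_k}/f)$. On $\Omega$, this gives

$$z_{k+1}\le z_k/4+4\delta_{t_k}/f+\Xi_{t_k}.$$

We have $r_{t_k}\le\sqrt2\,r_{t_{k+1}}$ and $r_{t_0}^2\ge1/(u_1+1)$. Induction yields $\mathbb E\{z_kI(\Omega)\}\le C(p)\,r_{t_k}$.

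Because $n/B_n\to\infty$, there is eventually a $t_k\in(n/8,n/4]$. Starting from this time, apply (a) with $y=q+2\delta_{t_k}/f$ and (b) with $y=q$. Since $p$ was arbitrary,

$$\max_{n/4\le t\le n+1}|\theta_t-q|=\mathcal O_p(r_n).\tag{B9}$$

*Step 3: the constant.* Fix a small $\zeta>0$. Let $m'=\lceil n/(e+2\zeta)\rceil$, and let $m_j$ be the last opening time before $n/(e+\zeta)$. Then $\Gamma_{m',m_j}\to\infty$.

For $y=q+(1+\zeta)\delta_{m'}/f$, part (a) applies from time $m'$ with $\Delta\sim\zeta\delta_{m'}$. Using (B9) and $\Xi_{m'}=o_p(r_n)$, we obtain

$$\max_{m_j\le t\le n}\theta_t\le q+\{1+\zeta+o_p(1)\}\frac\sigma f\sqrt{2(e+2\zeta)}\;r_n.$$

By (c) and (B9),

$$\sum_{t=m_j}^n\log\Lambda_t\ge B_{m_j}\log(e+\zeta)-\mathcal O_p(B_n^{3/4}).$$

Finally, $B_{m_j}\sim B_n\sim A+\log(1/\beta_j)$. Account $j$ therefore has capital at least $1/\alpha$ at time $n$ with probability tending to one. Since $\zeta$ is arbitrary, (3) gives the result. □
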